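# Estimating Weighted Jaccard Similarity in Streams with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches such as MinHash and MaxLogHash estimate the Jaccard similarity of streaming sets from an array of small registers. When items carry weights that accumulate over the stream, existing sketches need registers whose size grows with the stream length and with the accuracy. We remove this growth and determine the memory that the problem requires, up to a constant factor. We work in the random oracle model with constant success probability, and count the bits kept between updates.

Suppose that, for $j=0,\dots,L$, Jaccard distances of at most $2^{-j}$ must be estimated to within $\varepsilon_j2^{-j}$, where $\varepsilon_j\le\varepsilon_{j+1}\le2\varepsilon_j$ and $\varepsilon_L\le1/100$. Suppose also that the absolute weights of a stream's updates sum to at most $W$, and to at most $\alpha$ times the weight that remains after deletions. Then the optimal memory per stream is
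$$\Theta\Big(\varepsilon_0^{-2}\log\alpha+\sum_{j=0}^L\varepsilon_j^{-2}+\log\log W\Big)\ \text{bits},$$
where the lower bound assumes that $W$ and the number of possible items are at least $\alpha2^L\varepsilon_0^{-2}$. In particular, additive error $\varepsilon$ on insertion-only weighted streams costs $\Theta(\varepsilon^{-2}+\log\log W)$ bits. The upper bound comes from a new method, *RelaySketch*, which maintains a Cauchy sketch with a constant number of bits per register on average.

**Keywords:** Streaming algorithms; Sketch; Weighted Jaccard similarity

## 1 Introduction

Many data streams record repeated interactions. A customer buys the same product again, and a host sends more bytes to the same server. Each user is then described by a vector of counts, and users are naturally compared by the weighted Jaccard similarity of their vectors. A system must keep one summary for every user, so the size of a summary limits how many users it can follow.

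For static data, very small summaries are available. MinHash [2] can be compressed to a few bits per sample by $b$-bit MinHash [3], and further, for high similarities, by Odd Sketch [4]. Consistent weighted sampling [8, 9] extends this approach to weighted vectors. Wang et al. [1] pointed out that the compressed sketches cannot be updated as a stream arrives. Their method MaxLogHash handles duplicate-free streaming sets with registers of about $\log\log|I|$ bits, where $I$ is the set of items. They left two directions open: weighted streaming vectors, and streams with deletions.

Weights cause a new difficulty. The weight of an item arrives in pieces, and a small sketch cannot know how much of it has already been seen. Linear sketches [11, 12] avoid this difficulty, but use counters of logarithmic size. The best compression of such counters that we know of, due to Jayaram and Woodruff [13, 14], still pays a factor of $\log\log W+\log(1/\varepsilon)$ per counter on streams of total weight $W$. This raises the question behind [1] in its general form: *how much more memory does similarity estimation need on a weighted stream than on a static set?*

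We show that without deletions the answer is a constant factor plus $\Theta(\log\log W)$ bits for the whole sketch. We also find the cost of deletions. Our method RelaySketch attains the bound in the abstract (Theorem 2), and no method does better (Theorem 3). The table lists three cases. Here $D$ is one minus the similarity, $\varepsilon\le1/100$, and $1/\delta$ is a power of two. All bounds are in the random oracle model with success probability $0.9$, and the lower bounds need $W$ and $|I|$ to be large enough.

| Streams | Error | Bits per user |
|---|---|---|
| weighted insertions | $\varepsilon$ | $\Theta(\varepsilon^{-2}+\log\log W)$ |
| weighted insertions | $\sqrt{D/k}+1/k$ | $O(k+\log\log W)$ |
| $\alpha$-bounded deletions | $\varepsilon\max(D,\delta)$ | $\Theta(\varepsilon^{-2}\log(2\alpha/\delta)+\log\log W)$ |

Apart from the term $1/k$, the second row is the accuracy that $k$ registers of MinHash or MaxLogHash give for highly similar sets. Our results concern asymptotic memory. The constants are large, and we do not optimize the update time.

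Section 2 formulates the problem, and Section 3 collects the tools we use. Section 4 presents and analyzes RelaySketch. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Formulation

Each user has a vector $x\in\mathbb Z^I$, initially zero. An update $(v,w)$ adds the integer $w\ne0$ to $x(v)$. A repeated item therefore gains weight, and a duplicate-free streaming set is the special case in which $x$ has entries in $\{0,1\}$.

The *volume* $M_x$ of the user's stream is the sum of $|w|$ over its updates. We assume $M_x\le W$ for a known $W\ge4$. Following [13], the stream is *$\alpha$-bounded* if $M_x\le\alpha\|x\|_1$ at query time. Insertion-only streams have $\alpha=1$.

For nonzero vectors $x,y\ge0$, the weighted Jaccard similarity is
$$J=\frac{\sum_v\min(x(v),y(v))}{\sum_v\max(x(v),y(v))}.$$
With $\Delta=\|x-y\|_1$ and $A=\|x\|_1+\|y\|_1$, the Jaccard distance is
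$$D=1-J=\frac{2\Delta}{A+\Delta}.$$

Each user's sketch is computed in one pass from that user's updates alone. All users share a random oracle, that is, fully random hash values, which may be real numbers. Each user also has private coins. Streams are fixed independently of all this randomness. As in [14], memory is the largest number of bits stored between updates. Logarithms are to base 2.

Applications that look for highly similar pairs need smaller errors at smaller distances. An *accuracy profile* is a sequence $0<\varepsilon_0,\dots,\varepsilon_L\le1/100$ with $\varepsilon_j\le\varepsilon_{j+1}\le2\varepsilon_j$. A method *meets the profile* if, for any two $\alpha$-bounded streams with nonzero vectors $x,y\ge0$, it computes from the two sketches an estimate $\hat D$ such that, with probability at least $0.9$,
$$|\hat D-D|\le\varepsilon_j2^{-j}\quad\text{for every } j\in\{0,\dots,L\}\text{ with } D\le2^{-j}.$$
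We write
$$S=\varepsilon_0^{-2}\log\alpha+\sum_{j=0}^L\varepsilon_j^{-2}.$$

## 3 Preliminaries

### 3.1 Cauchy Sketch

Let $C_r(v)$, for $1\le r\le N$ and $v\in I$, be independent standard Cauchy variables supplied by the oracle. Indyk's sketch [11] of $x$ consists of the *registers*
$$Z_r(x)=\sum_vx(v)C_r(v).$$
They are independent Cauchy variables of scale $\|x\|_1$. More generally, a linear combination of independent Cauchy variables is Cauchy, and its scale is the sum of the scales times the absolute coefficients. A Cauchy variable $Z$ of scale $s$ satisfies
$$\Pr(|Z|>z)\le s/z,\qquad \mathbb E\cos(tZ)=e^{-ts}\quad(z,t>0).\tag{1}$$
Thus $\Delta$ can be estimated by averaging $\cos(t(Z_r(x)-Z_r(y)))$ over $r$ for a suitable $t$, as in [12].

### 3.2 Short Counters

A *counter with grid $g$ and range $\omega$* stores a multiple of $g$ modulo $2\omega$, and is read as a number in $[-\omega,\omega)$. It takes $\log(2\omega/g)$ bits. Each increment is rounded to the grid before it is added. The counter returns the sum of its rounded increments whenever that sum lies in $(-\omega,\omega)$, regardless of the intermediate values.

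*Random rounding* moves $z$ to one of the two adjacent grid points so that the error has mean zero. The error then has variance at most $g\min(|z|,g)$.

### 3.3 Discussion

**Rounding every update costs $\log\log W$ bits per register.** On a stream of volume $M$, a register ends at a value of order $M$. The absolute values of its increments, however, can sum to about $M\log M$. Random rounding then creates a variance of about $gM\log M$, so the grid must be as fine as $M/\log M$.

**Removing the bias costs $\log(1/\varepsilon)$ bits per register.** The cosine is not linear. Even mean-zero rounding noise therefore biases the estimate, and averaging over more registers does not reduce this bias.

## 4 Our Method

### 4.1 Basic Idea

We cut the stream into blocks and pass each block to the registers at once. The registers are then rounded only a few times. This helps only if the current block can be buffered in much less space than the registers themselves.

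**Observation 1.** *A single register accounts for the heavy tail.* Among $R$ independent Cauchy variables, the largest absolute value has a tail of order $1/z$. The second largest has a tail of order $1/z^2$.

**Observation 2.** *Three numbers can buffer a page of $R$ registers.* For $z\in\mathbb R^R$ and a uniformly random position $\rho\in\{1,\dots,R\}$, consider the linear forms
$$y_0=\sum_rz_r,\qquad y_1=\sum_r r\,z_r,\qquad y_2=z_\rho .\tag{2}$$
We decode them as
$$\varphi_r=\operatorname{sgn}(y_0)\max\big(0,\,|y_0|-|y_1-ry_0|\big),\qquad X_r=\varphi_r+R\,\mathbf 1(\rho=r)\,(y_2-\varphi_r).\tag{3}$$
If $z$ has only one nonzero entry, then $\varphi=z$. The second term makes $X$ unbiased for every $z$. The decoding errors thus have mean zero and, by Observation 1, light enough tails to cancel across blocks. The three numbers are themselves linear in the registers, so they can be buffered in the same way, with larger pages and shorter blocks.

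**Observation 3.** *Bias can be measured on a random sample.* We store all registers coarsely, a random subset of them more precisely, a subset of that subset more precisely still, and so on. Each subset estimates the correction from one precision to the next. This remains valid however strongly the errors of different registers depend on each other.

### 4.2 Data Structure

The sketch takes real parameters $k_0,\dots,k_\Lambda\ge1$ with $k_j/4\le k_{j+1}\le k_j$. Roughly, $k_j$ registers will serve distances of order $2^{-j}$ times the volume. Put $K=\sum_jk_j$, and $k_j=0$ for $j>\Lambda$.

Let $H\ge1$ be the least integer with $32^H>\Lambda$ and $32^H\ge\log k_0$. For $0\le\ell\le H$, define
$$R_\ell=2^{32^{\ell+1}},\qquad P_\ell=R_\ell^{21},\qquad\eta_\ell=R_\ell^{-1/4}.$$
Note that $R_{\ell+1}=R_\ell^{32}$. Define also
$$n_0=k_0,\qquad n_\ell=\max(n_{\ell-1}/64,\ k_{32^{\ell-1}}),\qquad N_\ell=\max(101,\lceil n_\ell\rceil).$$
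The sequence $N_\ell$ is nonincreasing. We use $N=N_0\le R_H$ Cauchy registers. The oracle supplies a uniformly random permutation of $\{1,\dots,N\}$, and $G_\ell$ denotes the set of its first $N_\ell$ entries.

A user's sketch has three parts.

**Clock.** Let $T=\lceil6\ln(2000P_H(\log W+3))\rceil$ and $\Gamma=P_HT$. An update $(v,w)$ is processed as $\Gamma|w|$ *steps*, each of which changes $x(v)$ by $\pm1/\Gamma$.

Time is divided into *epochs* $e=0,1,\dots,\lfloor\log W\rfloor+2$. Epoch $e$ has *length* $2^e$ and lasts for $\Gamma$ ticks. During it, each step causes a tick with probability $2^{-e}$, using private coins. For each $\ell$, the ticks of an epoch are divided equally into $P_\ell$ consecutive *level-$\ell$ blocks*, each of length $2^e/P_\ell$. A step belongs to the blocks that are open when it arrives. The clock stores the epoch and the number of ticks within it. If the last epoch ends, the sketch stops changing.

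**Buffers.** At level $\ell$, write $R=R_\ell$ and divide the registers into $\lceil N/R\rceil$ pages of $R$ positions. Unused positions hold zero. In particular, level $H$ has a single page.

Each page stores a privately drawn position $\rho$ and three counters for the forms (2). In an epoch of length $m$, these counters have range $mR^{27}$. Their grid is $mR^{-700}$ if $\ell<H$, and $mR^{-700}/\mu$ if $\ell=H$. Here $\mu$ is the least power of two that is at least $1+\ln(4W\Gamma)$.

**Arrays.** Array $\ell$ holds the registers in $G_\ell$. Write $R=R_\ell$ and $b=\log R$. The array operates in overlapping *runs* $q=1,2,\dots$, where run $q$ is live during the epochs $b(q-2)\le e<bq$. Two runs are live at any time. Run $q$ has one counter for each $r\in G_\ell$, initially zero, with range $R^{q+1}$ and grid $R^{q-24}$.

### 4.3 Update Procedure

A step on item $v$ changes the register vector by $\pm(C_1(v),\dots,C_N(v))/\Gamma$. We evaluate the three forms of level $H$ on this vector and add them to the level-$H$ counters with random rounding. We then advance the clock.

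When a tick ends one or more blocks, we close them in order of decreasing level. Closing a level-$\ell$ block $B$ consists of four operations:

1. Apply (3) to the counters of every level-$\ell$ page. This gives a vector $X(B)\in\mathbb R^N$.
2. If $\ell>0$, evaluate the three forms of each level-$(\ell-1)$ page on $X(B)$, and add them to that page's counters.
3. For each $r\in G_\ell$, add $X_r(B)$ to the counter of $r$ in both live runs of array $\ell$.
4. Reset the level-$\ell$ counters to zero and draw new positions $\rho$.

Operations 2 and 3 round to the nearest grid point.

### 4.4 Jaccard Similarity Estimation

To read a sketch, we close all open blocks on a copy of it. If the current epoch is $E$, we set $\tau_x=2^{E+1}$. We let $\tilde Z^\ell_r(x)$ be the counter of $r$ in the older live run of array $\ell$. For an empty stream, these values and $\tau_x$ are defined to be zero.

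For the analysis, we define $\tilde Z_r^\ell(x)$ for *every* $r\le N$, as the value that the counter would have if it were stored. The buffers never consult the permutation, so these values are independent of it.

Given two sketches, let $\tau=\tau_x+\tau_y$. We estimate $\Delta$ in two stages.

**Choosing the scale.** Let $\nu$ be the median of $|\tilde Z^H_r(x)-\tilde Z^H_r(y)|$ over the first 101 entries $r$ of the permutation. Let $\hat\jmath$ be the largest $j\in\{0,\dots,\Lambda\}$ with $2^{-j}\tau\ge\nu$, or $0$ if there is none.

**Estimating at that scale.** For $j\in\{0,\dots,\Lambda\}$, let $t=2^j/\tau$, and let $h\ge0$ be the least integer with $j<32^h$. Define
$$F_r^\ell=\cos\big(t(\tilde Z_r^\ell(x)-\tilde Z_r^\ell(y))\big),\qquad
\Phi_j=\frac1{N_h}\sum_{r\in G_h}F_r^h+\sum_{\ell=h+1}^H\frac1{N_\ell}\sum_{r\in G_\ell}\big(F_r^\ell-F_r^{\ell-1}\big).\tag{4}$$
Since $G_\ell\subseteq G_{\ell-1}$, only stored values appear in (4). We take $j=\hat\jmath$, clip $\Phi_j$ to $[e^{-3},1]$, and set $\hat\Delta=-t^{-1}\ln\Phi_j$.

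Comparing each sketch with the empty stream in the same way estimates $\|x\|_1$ and $\|y\|_1$. Let $\hat A$ be the sum of these two estimates. The output is
$$\hat D=\frac{2\hat\Delta}{\hat A+\hat\Delta},$$
or $0$ if the denominator vanishes. The similarity estimate is $1-\hat D$.

### 4.5 Error Analysis

Imagine that the stream is continued forever with steps of weight zero. Call the clock *good* if every level-$H$ block receives between half and twice its expected number of steps.

**Lemma 1.** *The clock is good with probability at least $0.999$. If it is good, the volume of every block is at most twice its length. Moreover, a nonempty stream does not exhaust the epochs, and $M_x/2\le\tau_x\le6M_x$.*

**Proof.** A level-$H$ block of epoch $e$ lasts for $T$ ticks, so it expects $T2^e$ steps. By the Chernoff bounds for the binomial number of ticks, it receives more than twice or less than half this number with probability at most $2e^{-T/6}$. There are at most $P_H(\log W+3)$ such blocks, which gives the first claim.

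Every block is a union of level-$H$ blocks, and a step has volume at most $1/\Gamma$. This gives the second claim.

If $E$ epochs have been completed, then $M_x\ge(2^E-1)/2$. Since $M_x\le W$, the last epoch is never completed. We also have $M_x\le2(2^{E+1}-1)$. These two inequalities and $M_x\ge1$ give the bounds on $\tau_x$. ∎

From now on we condition on good clocks. The blocks are then fixed sets of steps. Let $Z_r(B)$ be the exact change of register $r$ during block $B$. For a fixed $B$, these are independent Cauchy variables whose scale is at most twice the length of $B$.

**Lemma 2.** *Let $R\ge2$ and $1\le r\le R$.*

1. *Changing $y_0$ by $\theta_0$ and $y_1$ by $\theta_1$ changes $\varphi_r$ by at most $(R+1)|\theta_0|+|\theta_1|$.*
2. *If $y_0,y_1$ are the exact forms of $z$, and $w$ is the second largest of $|z_1|,\dots,|z_R|$, then $|\varphi_r-z_r|\le3R^2w$.*

**Proof.** The function $\varphi_r$ is piecewise linear. It is continuous also at $y_0=0$, because $|\varphi_r|\le|y_0|$. Its partial derivatives are bounded by $R+1$ and $1$, which proves (1).

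For (2), let $z'$ retain only an entry of $z$ with the largest absolute value. The forms of $z'$ decode exactly to $z'$, and they differ from those of $z$ by at most $Rw$ and $R^2w$. Hence $|\varphi_r-z_r|\le(R+1)Rw+R^2w+w\le3R^2w$. ∎

The next lemma is the core of the analysis. It shows that the decoded blocks add up to nearly the right value.

**Lemma 3.** *Let $\mathcal B$ be a fixed set of level-$\ell$ blocks in an epoch of length $m$, and let $R=R_\ell$. For every register $r$,*
$$\Pr\Big(\Big|\sum_{B\in\mathcal B}\big(X_r(B)-Z_r(B)\big)\Big|>\frac mR\Big)\le\frac1R .$$

**Proof.** We use downward induction on $\ell$. Write $P=P_\ell=R^{21}$, and recall that $R\ge2^{32}$.

*Step 1: the counters are accurate.* Fix a level-$\ell$ block $B$ and a page. We claim that, with probability at least $1-R^{-25}$, all three counters end within $mR^{-25}$ of the exact forms of $Z(B)$. The absolute coefficients of each form sum to at most $R^2$. We first bound the errors without the modular reduction.

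Suppose that $\ell<H$. Apply the induction hypothesis to the level-$(\ell+1)$ blocks inside $B$ and to each register of the page. Except with probability $R\cdot R^{-32}$, the decoded totals of all these registers are within $mR^{-32}$ of the truth. Each form is then wrong by at most $mR^{-30}$. There are at most $P_{\ell+1}=R^{672}$ roundings, which add at most $mR^{-28}$.

Suppose instead that $\ell=H$, and condition on $\rho$. Each step adds to a counter a Cauchy variable $z$ of scale at most $s=R^2/\Gamma$. The number $n$ of steps in $B$ satisfies $ns\le2R^2m/P\le m$. For the grid $g$, the tail bound in (1) gives
$$\mathbb E\min(|z|,g)\le\int_0^g\min(1,s/u)\,du\le s\big(1+\max(0,\ln(g/s))\big)\le s\mu ,$$
because $g/s\le m\Gamma\le4W\Gamma$. Given the Cauchy variables, the rounding errors are independent and have mean zero. Their sum therefore has second moment at most $ngs\mu\le m^2R^{-700}$. By Chebyshev's inequality, it exceeds $mR^{-25}$ in absolute value with probability at most $R^{-650}$.

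In both cases, each exact form is Cauchy of scale at most $2R^2m/P\le m$. It exceeds half the counter's range with probability at most $2R^{-27}$. If it does not, the modular reduction has no effect. A union bound proves the claim.

*Step 2: ideal decoding errors cancel.* Let $\bar X_r(B)$ be the result of applying (3) to the exact forms, and let $d_B=\varphi_r-Z_r(B)$ be the error of the corresponding $\varphi_r$. Identify $r$ with its position in its page. Then
$$\bar X_r(B)-Z_r(B)=\big(1-R\,\mathbf 1(\rho_B=r)\big)\,d_B .$$
The values $d_B$ depend only on the Cauchy variables. Given those variables, the displayed errors are independent across blocks, with mean zero and variance at most $Rd_B^2$.

Let $w_B$ be the second largest absolute value of $Z(B)$ on the page, and put $\sigma=2Rm/P$. By independence across registers and (1), $\Pr(w_B>z)\le(\sigma/z)^2$. Integrating this tail gives $\mathbb Ew_B^{3/2}\le4\sigma^{3/2}$.

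We now apply conditional Cauchy–Schwarz, the inequality $\|\cdot\|_2\le\|\cdot\|_{3/2}$, Jensen's inequality and Lemma 2(2):
$$\begin{aligned}
\mathbb E\Big|\sum_{B\in\mathcal B}\big(\bar X_r(B)-Z_r(B)\big)\Big|
&\le\sqrt R\ \mathbb E\Big(\sum_Bd_B^2\Big)^{1/2}
\le\sqrt R\,\Big(\sum_B\mathbb E|d_B|^{3/2}\Big)^{2/3}\\
&\le\sqrt R\cdot3R^2(4P)^{2/3}\sigma\le16R^{7/2}P^{-1/3}m=16R^{-7/2}m .
\end{aligned}$$
This does not require $Z(B)$ to be independent across blocks, which would fail when items repeat. By Markov's inequality, the sum exceeds $m/(2R)$ in absolute value with probability at most $1/(2R)$.

*Step 3: actual decoding is close to ideal decoding.* By Step 1, the counters of $r$'s page are accurate in all blocks of $\mathcal B$, except with probability $PR^{-25}=R^{-4}$. In that case Lemma 2(1) gives
$$|X_r(B)-\bar X_r(B)|\le\big(R(R+2)+R\big)mR^{-25}\le2mR^{-23}.$$
The total over $\mathcal B$ is at most $2mR^{-2}\le m/(2R)$. Combining this with Step 2 completes the induction. ∎

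**Lemma 4.** *For all $\ell$ and $r$, we have $\Pr\big(|\tilde Z_r^\ell(x)-Z_r(x)|>\eta_\ell\tau_x\big)\le\eta_\ell$.*

**Proof.** The claim is trivial for an empty stream. Otherwise, write $R=R_\ell$ and $b=\log R$. The run that we read is $q=\lfloor E/b\rfloor+1$, so $\tau_x\le R^q\le R\tau_x/2$. There are four sources of error.

- The run misses the epochs before $b(q-2)$. Their volume is at most $2R^{q-2}\le\tau_x/R$. By (1), they contribute more than $\tau_xR^{-1/2}$ with probability at most $R^{-1/2}$.
- The run covers at most $2b$ epochs, whose lengths sum to less than $\tau_x$. By Lemma 3, their decoding errors sum to at most $\tau_x/R$, except with probability $2b/R$.
- There are at most $2bP_\ell\le R^{22}$ roundings. They contribute at most $R^{q-2}\le\tau_x/(2R)$.
- The exact total of the run has scale at most $2R^q$. It exceeds half the counter's range with probability at most $4/R$. If it does not, and the two preceding bounds hold, the modular reduction has no effect.

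The errors sum to at most $\tau_xR^{-1/4}$, and the failure probabilities sum to at most $R^{-1/4}$. ∎

We can now bound the error of $\hat\Delta$ and the size of the sketch. The vectors in the next theorem may have entries of either sign.

**Theorem 1.** *RelaySketch uses $O(K+\log\log W)$ bits. Consider two streams of volume at most $W$ each, with total volume $M>0$ and vectors $x,y$. Let $\Delta=\|x-y\|_1$ and $j^*=\min(\Lambda,\lfloor\log(M/\Delta)\rfloor)$, with $j^*=\Lambda$ if $\Delta=0$. There is an absolute constant $c\ge1$ such that, with probability at least $0.98$,*
$$|\hat\Delta-\Delta|\le c\,M\,2^{-j^*}/\sqrt{k_{j^*}} .$$

**Proof.** *Memory.* The choice of $H$ gives $\log R_H=O(K)$. The clock takes $O(\log\Gamma+\log\log W)=O(K+\log\log W)$ bits.

A level-$\ell$ page takes $O(\log R_\ell)$ bits. The three counters of the single level-$H$ page take an additional $O(\log\mu)=O(K+\log\log W)$ bits. Apart from this term, the buffers take
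$$O\Big(\sum_\ell\lceil N/R_\ell\rceil\log R_\ell\Big)=O(N+\log R_H)=O(K)\ \text{bits}.$$

Array $\ell$ takes $O(32^\ell N_\ell)$ bits, and $N_\ell\le n_\ell+101$. Unrolling the definition of $n_\ell$ and summing a geometric series gives
$$\sum_\ell32^\ell n_\ell\le2k_0+2\sum_{\ell\ge1}32^\ell k_{32^{\ell-1}}=O(K).$$
The last step holds because $k_j$ is nonincreasing and the interval $(32^{\ell-2},32^{\ell-1}]$ contains at least $32^{\ell-1}/2$ integers. So the arrays take $O(K)$ bits in total.

*Accuracy at a fixed scale.* Both clocks are good with probability at least $0.998$, and then $M/2\le\tau\le6M$. Fix $j$, with $t$ and $h$ as in (4). Put $f_r=\cos(tZ_r(x-y))$, and let a bar denote the average over all $r\le N$.

For $\ell\ge h$ we have $2^j\le\eta_\ell^{-1/2}$. Lemma 4, applied to both streams, gives
$$\mathbb E|F_r^\ell-f_r|\le2^j\eta_\ell+4\eta_\ell\le5\eta_\ell^{1/2}.\tag{5}$$
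Since $|F_r^\ell-F_r^{\ell-1}|\le2$, it follows that $\mathbb E(F_r^\ell-F_r^{\ell-1})^2\le20\eta_{\ell-1}^{1/2}$ for $\ell>h$.

Now condition on everything except the permutation. Each term of (4) is the average of fixed numbers over a uniformly random subset of size $N_\ell$. Its mean is the average of all $N$ numbers. Its variance is at most their mean square divided by $N_\ell$. The means telescope to $\overline{F^H}$.

By construction, $N_\ell\ge64^{-(\ell-h)}k_j$ for $\ell\ge h$. Removing the conditioning, we obtain
$$\mathbb E\big|\Phi_j-\overline{F^H}\big|\le k_j^{-1/2}\Big(1+\sum_{\ell>h}\sqrt{20}\;8^{\ell-h}\,\eta_{\ell-1}^{1/4}\Big)=O(k_j^{-1/2}),$$
because $\eta_{\ell-1}^{1/4}=2^{-2\cdot32^{\ell-1}}$.

By (5), $\mathbb E|\overline{F^H}-\bar f|\le5\eta_H^{1/2}\le5k_0^{-1/2}$. The $f_r$ are independent with mean $e^{-t\Delta}$, so $\mathbb E|\bar f-e^{-t\Delta}|\le N^{-1/2}$. Altogether,
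$$\mathbb E|\Phi_j-e^{-t\Delta}|=O(k_j^{-1/2}).\tag{6}$$

*Choice of the scale.* The absolute value of a standard Cauchy variable is below $1/2$ with probability less than $0.3$. The same bound holds for being above $2$. By Hoeffding's inequality for the 101 exact registers, and by Lemma 4, with probability at least $0.999$ we have
$$\Delta/2-\eta_H\tau\le\nu\le2\Delta+\eta_H\tau .$$

Note that $\eta_H\le2^{-\Lambda-2}$. If $2^{-\hat\jmath}\tau\ge\nu$, the left inequality gives $2^{\hat\jmath}\Delta\le3\tau$. Otherwise $\hat\jmath=0$, and the same bound follows from $\Delta\le M\le2\tau$. If $\hat\jmath<\Lambda$, then $\nu>2^{-\hat\jmath-1}\tau$, and the right inequality gives $2^{\hat\jmath}\Delta\ge\tau/8$. Together with $M/2\le\tau\le6M$, these bounds imply $|\hat\jmath-j^*|\le5$.

*Conclusion.* Apply Markov's inequality to (6) for each of the at most 11 scales $j$ with $|j-j^*|\le5$. With probability at least $0.99$, all of them satisfy $|\Phi_j-e^{-t\Delta}|=O(k_j^{-1/2})$.

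At $j=\hat\jmath$, the value $e^{-t\Delta}$ lies in $[e^{-3},1]$, where the logarithm is $e^3$-Lipschitz. Hence $|\hat\Delta-\Delta|=O(\tau2^{-\hat\jmath}/\sqrt{k_{\hat\jmath}})$. Consecutive $k_j$ differ by a factor of at most 4, so this is $O(M2^{-j^*}/\sqrt{k_{j^*}})$. ∎

**Theorem 2.** *For every accuracy profile, every $\alpha\ge1$ and every $W\ge4$, RelaySketch can be configured to meet the profile with $O(S+\log\log W)$ bits per user.*

**Proof.** Let $a=\lceil\log\alpha\rceil$ and $\Lambda=a+L$, and set
$$k_j=(16c)^2\,\varepsilon_{\max(0,j-a)}^{-2}.$$
These parameters satisfy the conditions of Section 4.2, and $K=O(S)$. The three applications of Theorem 1, to $\Delta$, $\|x\|_1$ and $\|y\|_1$, all succeed with probability at least $0.94$. Assume that they do.

Take any $j\le L$ with $D\le2^{-j}$. Since $\Delta\le A$, we have $\Delta\le DA\le2^{-j}A$. Let $a'=\lfloor\log(M/A)\rfloor$, which lies between $0$ and $a$. Then $j^*\ge a'+j$. The quantity $2^{-i}/\sqrt{k_i}$ is nonincreasing in $i$, so
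$$|\hat\Delta-\Delta|\le\frac{cM2^{-a'-j}}{\sqrt{k_{a'+j}}}\le\frac{2cA2^{-j}}{\sqrt{k_{a+j}}}=\frac{\varepsilon_j2^{-j}A}8 .$$
The same calculation, with one stream empty and $j=0$, applies to each norm. It gives $|\hat A-A|\le\varepsilon_0A/8\le\varepsilon_jA/8$. Therefore
$$|\hat D-D|=\frac{2|\hat\Delta A-\Delta\hat A|}{(\hat A+\hat\Delta)(A+\Delta)}\le\frac{2\cdot\varepsilon_j2^{-j}A^2/4}{A^2/2}=\varepsilon_j2^{-j}.\qquad∎$$

### 4.6 Special Cases

The upper bounds in the table of Section 1 follow from three profiles:

- For the first row, take $L=0$ and $\varepsilon_0=\varepsilon$.
- For the second, take $L=\lfloor\log k\rfloor$ and $\varepsilon_j=\sqrt{2^j/k}/100$. Then $S=O(k)$.
- For the third, take $L=\log(1/\delta)$ and $\varepsilon_j=\varepsilon/2$.

In each case, use the guarantee at $j=\min(L,\lfloor\log(1/D)\rfloor)$.

Theorem 1 also applies to a single signed stream. Take $y=0$, $\Lambda=\lceil\log\alpha\rceil$ and $k_j=(2c/\varepsilon)^2$, for $0<\varepsilon<1$. Then the $\ell_1$ norm of any $\alpha$-bounded stream is estimated within a factor $1\pm\varepsilon$, with probability at least $0.98$, using $O(\varepsilon^{-2}\log(2\alpha)+\log\log W)$ bits in the random oracle model.

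## 5 Evaluation: Matching Lower Bounds

We now compare RelaySketch with all possible methods in the model of Section 2. The proof adapts standard reductions from augmented indexing [12, 20, 21].

**Theorem 3.** *Suppose that $\min(W,|I|)\ge\alpha2^L\varepsilon_0^{-2}$. Every method that meets the profile uses $\Omega(S+\log\log W)$ bits. For $\alpha=1$, the bound $\Omega(S)$ holds even for sketches of unweighted sets computed offline.*

**Proof.** Alice holds uniformly random bits and sends Bob a sketch. Suppose that Bob can recover any one bit with probability at least $0.89$, given all earlier bits and the public randomness. By Fano's inequality and the chain rule, the length of the sketch is then at least half the number of bits, since the binary entropy of $0.11$ is below $1/2$. We give two such protocols.

*The term $S$.* Let $a=\max(0,\lfloor\log\alpha\rfloor-2)$. For $u=-a,\dots,L$, write $u^+=\max(u,0)$ and $u^-=\min(u,0)$, and let $w_u=2^{L-u}$. Let $p_u$ be the largest odd integer not exceeding $10^{-4}\varepsilon_{u^+}^{-2}$. Then $\sum_up_u=\Omega(S)$. Put $n=150p_0$.

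Alice's bits form vectors $z_u\in\{\pm1\}^{p_u}$, ordered by increasing $u$. Public randomness supplies independent uniform vectors $s_{u,i}\in\{\pm1\}^{p_u}$ for $1\le i\le n$. *Layer $u$* of Alice's vector $x$ consists of the $n$ items
$$\big(u,\ i,\ \operatorname{sgn}\langle z_u,s_{u,i}\rangle\big),\qquad 1\le i\le n,$$
each of weight $w_u$. She inserts all layers and sends her sketch.

To recover the bit $z_u(l)$, Bob first continues her stream by deleting the layers below $u^-$, which he knows. He then sketches a vector $y$. It contains Alice's layers $u^-,\dots,u-1$, together with the items $(u,i,s_{u,i}(l))$, each of weight $w_u$.

Both streams have volume at most $4n2^{a+L}\le W$. If $a=0$, there are no deletions. Otherwise, the volume of $x$ is at most $4n2^aw_0\le\alpha\|x\|_1$. So both streams are $\alpha$-bounded.

Let $Q$ count the indices $i$ at which $\operatorname{sgn}\langle z_u,s_{u,i}\rangle\ne s_{u,i}(l)$. The norms $\|x\|_1=n(2w_{u^-}-1)$ and $\|y\|_1$ are known to Bob, and
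$$\sum_v\max(x(v),y(v))=\|x\|_1+Qw_u,\qquad\sum_v\min(x(v),y(v))=\|y\|_1-Qw_u .$$
The first sum lies between $nw_{u^-}$ and $3nw_{u^-}$. Also, $\Delta=2Qw_u+n(w_u-1)\le3nw_u$, and $w_u/w_{u^-}=2^{-u^+}$. Thus $D\le3\cdot2^{-u^+}$, and $D$ is a known function of $Q\in[0,n]$ with derivative at least $2^{-u^+}/(3n)$. The guarantee at scale $\max(u^+-2,0)$ shows that, with probability at least $0.9$,
$$|\hat D-D|\le4\varepsilon_{u^+}2^{-u^+}.$$

The variable $Q$ is binomial with success probability $(1-\beta z_u(l))/2$. Here $\beta$ is the expected absolute value of the average of $p_u$ random signs. The second and fourth moments of this average give $\beta\ge1/\sqrt{3p_u}$.

By Hoeffding's inequality, with probability at least $0.99$, the ratio $Q/n$ is at distance at least $\beta/4$ from $1/2$, on the side determined by $z_u(l)$. In that case, $D$ differs from its value at $Q=n/2$ by at least
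$$2^{-u^+}\beta/12>4\varepsilon_{u^+}2^{-u^+}.$$
Bob therefore recovers the bit by comparing $\hat D$ with that value.

When $\alpha=1$, Bob never modifies Alice's sketch, so it may be computed offline. Replacing each item of weight $w$ by $w$ distinct items turns the vectors into sets and preserves $D$. Either version uses at most $4n2^{a+L}\le|I|$ items.

*The term $\log\log W$.* We may assume that $p=\lfloor\log\log W\rfloor-4$ is positive. Alice reads her bits $z_1\cdots z_p$ as a binary number, and lets $e_1$ be twice that number. She inserts a single item with weight $16^{e_1}$ and sends her sketch.

To recover $z_l$, Bob takes the $p$-bit number $z_1\cdots z_{l-1}10\cdots0$, and lets $e_2$ be twice that number minus one. He adds weight $16^{e_2}$ to the item in Alice's stream. He also sketches a vector $y$ that contains only this item, with weight $16^{e_2}$. Both volumes are at most $W$.

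If $z_l=1$, then $e_1>e_2$ and $D\ge16/17$. Otherwise $e_1<e_2$ and $D\le1/17$. An estimate with error at most $\varepsilon_0$ reveals the bit. ∎

Theorems 2 and 3 together prove the bound stated in the abstract. The lower bounds in the first and third rows of the table follow by taking $\varepsilon_j=\varepsilon$.

## 6 Related Work

**Jaccard similarity estimation for sets.** MinHash [2], $b$-bit MinHash [3] and Odd Sketch [4] are the standard sketches for static sets. Pagh, Stöckel and Woodruff [22] proved lower bounds for summaries of this kind. MaxLogHash [1], HyperMinHash [5] and SetSketch [6] support insertions with registers of doubly logarithmic size. A constant number of bits per register is already possible for unweighted sets. For example, it follows for additive error from compressed cardinality sketches [7] and inclusion–exclusion, and Liu et al. [23] give a direct method for dense sets. These streaming methods do not accumulate the weights of repeated items.

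**Weighted similarity estimation for static vectors.** Consistent weighted sampling [8, 9], followed by hashing each sample to a few bits, gives additive error $\varepsilon$ with $O(\varepsilon^{-2})$ bits. It needs the complete weight of each item when that item is processed. Theorem 2 attains the same bound on streams, apart from the necessary $\log\log W$ term.

**Similarity and distance estimation for data streams.** HistoSketch [10] maintains samples together with an approximate histogram. Bury, Schwiegelshohn and Sorella [16] estimate set distances under deletions with linear sketches. Linear sketches for $\ell_1$ distance [11, 12, 15] allow arbitrary deletions, at the cost of a logarithmic factor.

The closest work is by Jayaram and Woodruff. In [13], they estimate the $\ell_1$ norm of signed bounded-deletion streams with $\tilde O(\varepsilon^{-2}\log\alpha+\log|I|)$ bits, for streams of polynomial volume. The notation hides factors of $\log(1/\varepsilon)+\log\log|I|$, and their method needs no random oracle. In [14], they store stable sketches in approximate counters to estimate small moments and entropy. Their counters have $O(\log(1/\varepsilon)+\log\log|I|)$ bits, even with a random oracle. Theorem 1 removes this cost per counter for $\ell_1$ distance in the random oracle model.

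**Techniques.** Several of our components are known. The clock is an approximate counter in the style of Morris [17]. Locating a single nonzero entry from two linear forms is standard in sparse recovery [19], and the correction in (3) is a control variate. The estimator (4) is a form of multilevel Monte Carlo [18], and telescoping estimators also appear in the streaming work of Woodruff and Zhou [24]. Our contribution is the hierarchy of three-counter buffers, its error analysis, and the optimal bounds that result from combining it with these tools.

## 7 Conclusions and Future Work

We determined, up to constant factors, the memory needed to estimate weighted Jaccard similarity in streams under the random oracle model. The result covers every accuracy profile defined in Section 2 and every bound on deletions, provided that the volume and the item set are large enough. On insertion-only streams, RelaySketch is within a constant factor of the best offline sketch for unweighted sets, apart from $\Theta(\log\log W)$ bits that no streaming method can avoid.

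Three questions remain. The first is whether the same memory suffices with small constants and fast updates. The second is whether explicit hash functions with a short shared seed can replace the oracle. The third is whether such sketches can support arbitrary sequences of merges.
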